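# Gradient-Free Federated Learning on Stiefel Manifolds: Lazy Projection Tunes Its Own Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient-free federated method of Wang, Pan, He, Li and Jiang accumulates Euclidean zeroth-order estimators in a matrix off the manifold, and projects that matrix to obtain the next query point. Their analysis confines the matrix to a thin tube, which requires small steps and leaves an error floor. We ask what happens after the matrix leaves the tube. On the Stiefel manifold $\mathrm{St}(p,r)$ with $p\ge r+2$, we prove that the iteration anneals itself. For every constant step size, with $n$ clients and any batch size $m\ge1$, the mean squared gradient over $K$ steps is $\tilde{\mathcal O}(1/K+\sigma/\sqrt{nmK})$, where $\sigma$ measures noise and heterogeneity. The proof uses an exact comparison: against superharmonic functions, the estimator does at least as well as a gradient step of random length. The exponent $1/2$ persists for $p=r+1$. For $p=r\ge3$ the worst-case exponent is exactly $1/4$. On a compact connected manifold that meets the interior of its convex hull, the error floor can persist for every step size.

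## 1 Introduction

Federated learning (FL) trains one model on data held by several clients. In principal component analysis, or in designing attacks of a prescribed norm, the model lies on a manifold $\mathcal M\subset\mathbb R^{p\times r}$, and clients may be able to report only loss values. The problem is

$$\min_{x\in\mathcal M}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi).$$

Wang et al. (2025) solve it using the nearest-point projection $\mathcal P$ as the only geometric operation. With $D=pr$ and $u$ uniform on the unit sphere of $\mathbb R^{p\times r}$, their estimator is

$$G_\mu(x)=D\,\frac{F(\mathcal P(x+\mu u),\xi)-F(x,\xi)}{\mu}\,u. \tag{1}$$

Apart from a drift correction, which vanishes for a single client, their local loop is

$$x^k=\mathcal P(z^k),\qquad z^{k+1}=z^k-\eta\,G_\mu(x^k). \tag{2}$$

The projection is *lazy*: it does not overwrite $z^k$. Their theorem makes the product of the step size and the loop length $\mathcal O(1/pr)$, so that $z^k$ stays near $\mathcal M$. Its bound contains a term that does not decrease with the number of rounds.

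Since (1) is not tangent to $\mathcal M$, a longer run makes $z^k$ diffuse in the normal directions. It may move far away, where $\mathcal P$ damps each step. It may also approach the singular set of $\mathcal P$, where small steps cause large jumps. Our question is:

> *Does (2) still optimize if the step size is arbitrary and $z^k$ is never reset?*

### 1.1 Related Works

**Zeroth-order and federated methods on manifolds.** Li et al. (2023) obtain $\mathcal O(\epsilon^{-4})$ sample complexity with tangent perturbations and tuned step sizes. Ma and Huang (2026) treat incomplete metrics. Lazy projection is a form of dual averaging (Nesterov, 2009). It was used in FL by Yuan et al. (2021) and on compact submanifolds by Zhang et al. (2024), whose analysis also stays in a tube. Pautrel et al. (2026) add privacy noise to projection-based FL and condition each round on that noise being bounded.

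**Automatic step sizes.** On a sphere, a tangent step increases $\|z\|$ by Pythagoras' theorem and so reduces the effective step size. Salimans and Kingma (2016) observed this for weight normalization. Wu et al. (2018) and Arora et al. (2019) developed it into guarantees for arbitrary learning rates. These are the closest precedents for our result. Their mechanism needs a scale that can only increase, whereas (2) has a matrix scale that can decrease and become singular.

Explicitly adaptive methods include AdaGrad (Duchi et al., 2011; Ward et al., 2020), its Riemannian relatives (Bécigneul and Ganea, 2019; Kasai et al., 2019), and the parameter-free decentralized Stiefel method of Li and Hu (2026). All use gradients. We borrow the log-determinant potential from online learning (Hazan et al., 2007) and from Wishart processes, which avoid singular matrices when $p\ge r+1$ (Bru, 1991). We know of no earlier guarantee for (2) outside the tube.

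### 1.2 Main Contribution

First, we show that the limit of (1) as $\mu\to0$ is distributed as a gradient of random length followed by a stopped Brownian motion. A superharmonic Lyapunov function for stochastic gradient descent therefore works for this estimator at every step size.

Second, we construct such a function on $\mathrm{St}(p,r)$ for $p\ge r+2$. This removes both the step-size restriction and the error floor. The resulting bound has linear speedup in $n$, and its leading term depends only logarithmically on $\eta$.

Third, we treat the remaining shapes $p=r+1$ and $p=r$, with a matching exponent in the lower bound for $p=r\ge3$. We also show how the effect fails on other manifolds and under infrequent averaging.

## 2 Preliminaries: the Stiefel manifold

Unless stated otherwise, $\mathcal M=\mathrm{St}(p,r)=\{x:x^\top x=I_r\}$. We write $\|\cdot\|$ for the Frobenius norm, $s_1(z)\ge\dots\ge s_r(z)$ for singular values, and $\Delta$ for the Laplacian on $\mathbb R^{p\times r}$.

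A matrix $v$ is tangent at $x$ if $x^\top v$ is skew-symmetric. The normal vectors are $xb$ with $b$ symmetric. Let $\Pi$ be the orthogonal projection onto the tangent space at $x$.

The nearest points to $z$ are its polar factors: $z=xs$ with $s=(z^\top z)^{1/2}$. On matrices of full rank, $\mathcal P$ is unique and smooth. Elsewhere we fix any measurable choice. Put

$$\Psi(z)=\sum_{i=1}^r\log s_i(z),\qquad \kappa=\frac{p}{p-r-1}\quad(p\ge r+2).$$

Note that $\kappa\le3$ when $p\ge2r+1$.

**Definition 2.1.** A lower semicontinuous function $W:\mathbb R^D\to(-\infty,\infty]$, not identically infinite, is *superharmonic* if its value at each point is at least its average over all sufficiently small spheres centered there.

Such a function dominates its Poisson integral on every ball (Armitage and Gardiner, 2001, Chapter 3).

**Assumption 2.1.** We have $\mathbb E\operatorname{grad}F_i(x,\xi)=\operatorname{grad}f_i(x)$. There are $L,\chi>0$ such that, almost surely, for all $x,y\in\mathcal M$,

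$$\|\operatorname{grad}F_i(x,\xi)\|\le\chi,\qquad |F_i(y,\xi)-F_i(x,\xi)-\langle\operatorname{grad}F_i(x,\xi),y-x\rangle|\le\tfrac L2\|y-x\|^2.$$

This follows from the hypotheses of Wang et al. (2025), by their Lemma 3.1 applied to $\pm F_i$. We measure noise and heterogeneity together by

$$\sigma^2=\sup_{x\in\mathcal M}\frac1n\sum_i\mathbb E\|\operatorname{grad}F_i(x,\xi)-\operatorname{grad}f(x)\|^2\le\chi^2.$$

## 3 Zeroth-Order Estimator and Superharmonic Functions

Extend (1) to $\mu=0$ by $G_0(x)=D\langle\operatorname{grad}F(x,\xi),u\rangle u$.

**Lemma 3.1.** *Under Assumption 2.1, $\|G_\mu(x)-G_0(x)\|\le2D(L+\chi)\mu$.*

Moment bounds on $G_0$ are useful when a step is short compared with the distance to the singular set. For arbitrary $\eta$ we need information on its whole distribution.

**Lemma 3.2.** *Let $D\ge3$ and $\alpha=D/2-1$. Let $\rho$ have density $\alpha\rho^{\alpha-1}$ on $(0,1)$, and put $\theta=\frac D2(1-\rho)$. Then $\mathbb E\theta=1$ and $\mathbb E\theta^2\le2$. For every $g\in\mathbb R^D$ and every superharmonic $W$,*

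$$\mathbb E\,W\big(D\langle g,u\rangle u\big)\le\mathbb E\,W(\theta g).$$

The proof shows that $D\langle g,u\rangle u$ has the law of the point where a Brownian motion started at $\theta g$ leaves the ball with diameter $[0,Dg]$. Thus all the normal noise of the estimator is Brownian, and a superharmonic function cannot increase in expectation along it.

## 4 Algorithm Design and Analysis

### 4.1 Algorithm design

> **Algorithm 1: Lazy zeroth-order federated learning**
>
> **Input:** $z^0\in\mathcal M$, step size $\eta>0$, batch size $m\ge1$, smoothing parameter $\mu\ge0$.
>
> For $k=0,\dots,K-1$:
>
> 1. The server broadcasts $x^k=\mathcal P(z^k)$.
> 2. Client $i$ returns the average $G_i^k$ of $m$ independent copies of (1) for $F_i$ at $x^k$.
> 3. The server sets $z^{k+1}=z^k-\frac\eta n\sum_iG_i^k$.

Clients sample independently. For $n=1$, this is the unmodified local loop of Wang et al. (2025), run for $K$ steps. For general $n$, it is their method with one local step, except that the server keeps its unprojected state. Write $g^k=\operatorname{grad}f(x^k)$.

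### 4.2 Algorithm analysis

The Lyapunov function is

$$V(z)=f(\mathcal P(z))-\Lambda\Psi(z),\qquad\Lambda=\kappa L+13\chi.$$

We first study tangent steps of arbitrary length. The movement they cause on $\mathcal M$ is bounded by the growth of $\Psi$.

**Lemma 4.1.** *Let $\zeta$ be tangent at $x=\mathcal P(z)$. Then $s_i(z-\zeta)\ge s_i(z)$ for all $i$. If $z$ has full rank, then*

$$\tfrac12\|\mathcal P(z-\zeta)-x\|^2\le\Psi(z-\zeta)-\Psi(z).$$

**Lemma 4.2.** *Suppose Assumption 2.1 holds and $z$ has full rank. Let $g=\operatorname{grad}f(x)$ at $x=\mathcal P(z)$. If a random tangent vector $\zeta$ satisfies $\mathbb E\zeta=\eta g$ and $\mathbb E\|\zeta\|^2\le\eta^2\gamma^2$, then*

$$\mathbb Ef(\mathcal P(z-\zeta))\le f(x)-\frac{\eta\|g\|^2}{2(s_1(z)+\eta\gamma)}+(L+9\gamma)\,\mathbb E[\Psi(z-\zeta)-\Psi(z)].$$

The same potential handles the Brownian part.

**Lemma 4.3.** *Let $p\ge r+2$ and suppose Assumption 2.1 holds. With the value $+\infty$ at rank-deficient matrices, the following functions are superharmonic on $\mathbb R^{p\times r}$:*

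$$V,\qquad U=\sum_is_i^{-1/\kappa},\qquad \tfrac12\|\mathcal P(\cdot)-\bar x\|^2-\kappa\Psi\quad(\bar x\in\mathcal M).$$

**Theorem 4.1.** *Let $p\ge r+2$ and suppose Assumption 2.1 holds. Take any $\eta>0$ and $n,m,K\ge1$, and let*

$$0\le\mu\le\frac{(2rK)^{-\kappa}}{4\eta D(L+\chi)K}.$$

*Put $q=2+\log r$ and $\Gamma=\Lambda r\,[4+\log(2+\eta D\chi K)+\kappa\log(2rK)]$. For an absolute constant $C$, Algorithm 1 satisfies*

$$\frac1K\sum_{k<K}\mathbb E\|g^k\|^2\le C\left[\frac{\Gamma}{\eta K}+\frac{q\Gamma^2}{K}\Big(1+\frac p{nm}\Big)+\Gamma\sigma\sqrt{\frac{qp}{nmK}}\right]. \tag{3}$$

*For $\mu=0$ we also have*

$$\sum_{k<K}\mathbb E\|x^{k+1}-x^k\|^2\le\kappa r\log(1+\eta^2p\chi^2K). \tag{4}$$

Inequality (4) expresses the annealing. The total squared movement is logarithmic, as it would be under a schedule $\eta_k\propto k^{-1/2}$.

**Remark 4.1.** Treat $L,\chi,\kappa,\eta$ as constants, and take $nm\asymp p/\epsilon^2$. Then (3) is at most $\epsilon^2$ after $\tilde{\mathcal O}(r^2/\epsilon^2)$ rounds and $\tilde{\mathcal O}(pr^2/(n\epsilon^4))$ evaluations per client. The theorem of Wang et al. (2025), with a tuned step, gives $\mathcal O(pr/\epsilon^2)$ rounds and $\mathcal O(p^3r^3/(n\epsilon^4))$ evaluations.

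There are two costs. Our bound on $\mu$ is smaller than theirs, although $\mu$ does not affect the evaluation count. Also, the tuned tangent method of Li et al. (2023) has dimension factor $pr$, times the initial gap, where we have $pr^2$.

**Remark 4.2.** If (1) is replaced by a bounded, unbiased, tangent estimator, Lemma 4.1 gives $s_r(z^k)\ge1$ for all $k$. The proof of (3) then needs neither Lemma 3.2 nor Lemma 4.3. It gives the rate $\mathcal O(K^{-1/2}\log K)$ for every $\eta$ and every $p\ge r$. This covers the single-client loop of Zhang et al. (2024).

## 5 Boundary Cases and Counterexamples

### 5.1 Nearly square and square matrices

Rank-deficient matrices have codimension $p-r+1$. When $p=r$ they form a wall, and each crossing sends $x^k$ to the other component of the orthogonal group.

**Theorem 5.1.** *Fix $\eta>0$, $n$ and $m$, and let $\mu\le1/K$. Put $\mathcal E_K=\frac1K\sum_{k<K}\mathbb E\|g^k\|^2$. Under Assumption 2.1, the following hold for large $K$, with constants $c,C>0$ independent of $K$ and $\mu$.*

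1. *If $p=r+1$, then $\mathcal E_K\le CK^{-1/2}\log^3K$.*
2. *If $p=r$, then $\mathcal E_K\le CK^{-1/4}\log K$.*
3. *If $p=r\ge3$, there is one smooth problem for which $\mathcal E_K\ge cK^{-1/4}$, whatever the fixed $\eta,n,m$.*

By Remark 4.2, this slowdown is caused by the normal component of the estimator.

### 5.2 Other manifolds

Proximal smoothness alone does not produce annealing. The next result applies, for example, to a torus of revolution.

**Proposition 5.2.** *Let $\mathcal M$ be a compact connected smooth submanifold that meets the interior of its convex hull, and let $n=m=1$. There is a smooth problem with the following property. For every $\eta>0$ there are $c,\mu_0>0$ such that $\mathbb E\|g^k\|^2+\mathbb E\|g^{k+1}\|^2\ge c$ for all $k$ and all $\mu\le\mu_0$.*

### 5.3 Several local steps between averages

Suppose each client takes $\tau$ steps of (2) from $z^k$, without drift correction, and the server averages the unprojected results. Averaging shrinks the state and can cancel its growth.

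**Proposition 5.3.** *Let $r=1$, $p\ge3$, $n\ge3$, $m=1$ and $\mu=0$. If $n(\tau-1)>p-1$, there are linear losses for which this variant has $\liminf_K\mathcal E_K>0$ for every $\eta>0$.*

## 6 Conclusion

On Stiefel manifolds, lazy projection with Euclidean perturbations drives the mean squared gradient to zero at every constant step size. The unprojected state acts as an adaptive preconditioner. Normal noise preserves the exponent $1/2$ when $p>r$, and can halve it on the orthogonal group. We leave open whether the correction terms of Wang et al. (2025) restore annealing in the regime of Proposition 5.3, and whether the condition on $\mu$ can be relaxed.

# Appendix

We write $\mathbb E_k$ for expectation given everything before the samples of round $k$.

## A Technical Lemmas

We use four published matrix inequalities.

- **Fan and Hoffman (1955).** For square $a$, $s_i(a)\ge\lambda_i((a+a^\top)/2)$, with eigenvalues in decreasing order.
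- **Araki and Yamagami (1981).** $\|(a^\top a)^{1/2}-(b^\top b)^{1/2}\|\le\sqrt2\|a-b\|$.
- **Mirsky (1960).** $\sum_i(s_i(a)-s_i(b))^2\le\|a-b\|^2$.
- **Ball et al. (1994).** For the Schatten norm with $q\ge2$, $\|a+b\|_q^2+\|a-b\|_q^2\le2\|a\|_q^2+2(q-1)\|b\|_q^2$.

The last makes $t\mapsto\|a+tb\|_q^2-(q-1)t^2\|b\|_q^2$ concave. Hence

$$\|a+b\|_q^2\le\|a\|_q^2+\langle\nabla\|a\|_q^2,b\rangle+q\|b\|_q^2. \tag{5}$$

The singular value decomposition has Jacobian proportional to $\prod_is_i^{p-r}\prod_{i<j}(s_i^2-s_j^2)$. On functions of distinct positive singular values, the Laplacian is therefore

$$\Delta=\sum_i\Big(\partial_i^2+\frac{p-r}{s_i}\partial_i\Big)+2\sum_{i<j}\frac{s_i\partial_i-s_j\partial_j}{s_i^2-s_j^2}. \tag{6}$$

Its consequences below extend to repeated singular values by continuity.

**Lemma A.1.** *Let $z=xs$ have full rank. The operator $\mathcal Sv=\Pi(vs)$ on the tangent space is self-adjoint. Its eigenvalues are $s_i$, each $p-r$ times, and $(s_i+s_j)/2$ for $i<j$. For any $h$, put $e=\mathcal P(z+h)-x$. There is a tangent vector $\tilde e$ with*

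$$\|\tilde e\|\le\sqrt2\|e\|,\qquad\|\tilde e-\Pi e\|\le\tfrac12\|e\|^2,\qquad\|\mathcal S\tilde e-\Pi h\|\le\sqrt2\|e\|\|h\|.$$

*Consequently $\mathrm D\mathcal P(z)=\mathcal S^{-1}\Pi$, $\|\mathrm D\mathcal P(z)\|_{\rm op}\le1/s_r$, and $\mathrm D^2\mathcal P(z)=\mathcal O(s_r^{-2})$.*

*Proof.* We may assume $s$ is diagonal. If $c$ is skew and $x^\top v=0$, then $\mathcal S(xc+v)=\frac12x(cs+sc)+vs$. This gives self-adjointness and the eigenvalues.

Write $z+h=(x+e)s'$. Then $h=es+x(s'-s)+e(s'-s)$, and the middle term is normal. The Araki–Yamagami inequality gives $\|\Pi(es)-\Pi h\|\le\sqrt2\|e\|\|h\|$.

Since $x+e\in\mathcal M$, we have $e=\Pi e+xb$ with $b=-\frac12e^\top e$. Define the skew matrix $c_{ij}=b_{ij}(s_j-s_i)/(s_i+s_j)$. Then $\|c\|\le\|b\|\le\frac12\|e\|^2$ and $\mathcal S(xc)=\Pi(xbs)$. So $\tilde e=\Pi e+xc$ satisfies $\mathcal S\tilde e=\Pi(es)$ and $\|\tilde e\|\le\|\Pi e\|+\|b\|\le\sqrt2\|e\|$.

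Finally, $e=\mathcal S^{-1}\Pi h+\mathcal O(\|e\|^2+\|e\|\|h\|/s_r)$. Letting $h\to0$ gives the statements about derivatives. ∎

**Lemma A.2.** *The gradient at $z$ of a differentiable function of the singular values is normal at every nearest point $x$. If $z$ has full rank, $\Delta\mathcal P(z)$ is also normal at $x$.*

*Proof.* Both matrix fields commute with left and right orthogonal multiplication. We may thus take $x=[I;0]$ and $z=xs$ with $s$ diagonal. The matrix $z$ is fixed by negating row $i$ and column $i$ together, and by negating any row below the $r$-th. The value of each field has the same symmetries, so it is diagonal. ∎

## B Missing Proofs in Section 3

**Proof of Lemma 3.1.** Let $y=\mathcal P(x+\mu u)$, $e=y-x$ and $g=\operatorname{grad}F(x,\xi)$. We have $x+\mu u-y=yb$ with $b$ symmetric and $\|b\|\le\mu$. In particular $\|e\|\le2\mu$. Since $g\perp xb$,

$$|\langle g,e\rangle-\mu\langle g,u\rangle|=|\langle g,eb\rangle|\le2\chi\mu^2.$$

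The remainder in Assumption 2.1 is at most $2L\mu^2$. Add these bounds and multiply by $D/\mu$. ∎

**Proof of Lemma 3.2.** Since $1-\rho\sim\mathrm{Beta}(1,\alpha)$, we have $\mathbb E\theta=1$ and $\mathbb E\theta^2=2D/(D+2)$.

Assume $g\ne0$, and put $e=g/\|g\|$ and $w=e-2\langle e,u\rangle u$. Then $w$ is a unit vector and

$$D\langle g,u\rangle u=\tfrac D2\|g\|(e-w).$$

The law of $w$ is invariant under rotations fixing $e$. The variable $\|w-e\|^2/4=\langle e,u\rangle^2$ has law $\mathrm{Beta}(\frac12,\frac{D-1}2)$. For a uniform unit vector $w$ it would have law $\mathrm{Beta}(\frac{D-1}2,\frac{D-1}2)$. Taking the ratio, the density of $w$ against the uniform measure is proportional to $\|w-e\|^{2-D}$.

For a unit vector $w\neq e$, differentiation gives

$$\frac{d}{d\rho}\,\frac{\rho^\alpha}{\|w-\rho e\|^{2\alpha}}=\alpha\rho^{\alpha-1}\,\frac{1-\rho^2}{\|w-\rho e\|^D}.$$

The last fraction is the Poisson kernel of the unit ball at $\rho e$. Integrating over $(0,1)$ shows that $\|w-e\|^{2-D}$ is the mixture of these kernels under the law of $\rho$. In particular it is already a probability density.

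The function $H(w)=W(\frac D2\|g\|(e-w))$ is superharmonic. Hence $\mathbb EH(w)\le\mathbb EH(\rho e)=\mathbb EW(\theta g)$. ∎

## C Missing Proofs in Section 4

**Proof of Lemma 4.1.** Write $z=xs$ and $z-\zeta=x's'$. The matrix $x^\top(z-\zeta)=s-x^\top\zeta$ has symmetric part $s$. By the Fan–Hoffman inequality, $s_i(z-\zeta)\ge s_i(x^\top(z-\zeta))\ge s_i(z)$.

For full rank, multiply $x^\top x's'=s-x^\top\zeta$ by $s'^{-1}$ and take traces. The skew term vanishes, so

$$\tfrac12\|x'-x\|^2=r-\operatorname{Tr}(ss'^{-1})\le-\log\det(ss'^{-1}).$$

Here we applied $1-t\le-\log t$ to the positive eigenvalues of $ss'^{-1}$. ∎

**Proof of Lemma 4.2.** Apply Lemma A.1 with $h=-\zeta$. Put $\varepsilon^2=\mathbb E\|e\|^2$ and $v=\mathbb E\tilde e$. By the Cauchy–Schwarz inequality,

$$\mathcal Sv=-\eta g+b,\qquad\|b\|\le\sqrt2\eta\gamma\varepsilon,\qquad\|v\|\le\sqrt2\varepsilon.$$

Also $\|g\|\le\gamma$. Substitute $g=(b-\mathcal Sv)/\eta$ and use $0\preceq\mathcal S\preceq s_1I$:

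$$\mathbb E\langle g,e\rangle\le\langle g,v\rangle+\tfrac12\gamma\varepsilon^2\le-\frac{\|\mathcal Sv\|^2}{\eta(s_1+\eta\gamma)}+\tfrac52\gamma\varepsilon^2.$$

Since $\|\mathcal Sv\|^2\ge\frac12\eta^2\|g\|^2-2\eta^2\gamma^2\varepsilon^2$, we obtain

$$\mathbb E\langle g,e\rangle\le-\frac{\eta\|g\|^2}{2(s_1+\eta\gamma)}+\tfrac92\gamma\varepsilon^2.$$

Add the remainder $\frac L2\varepsilon^2$ from Assumption 2.1, and bound $\varepsilon^2$ by Lemma 4.1. ∎

**Proof of Lemma 4.3.** Each function tends to $+\infty$ at rank-deficient matrices, so it suffices to check points of full rank.

Put $\beta=1/\kappa$. For $s_i>s_j$, the mean value theorem gives $(s_j^{-\beta}-s_i^{-\beta})/(s_i^2-s_j^2)\le\frac\beta2s_j^{-\beta-2}$. Hence (6) yields

$$\Delta\Psi=(p-r-1)\sum_is_i^{-2},\qquad\Delta U\le\beta\,[\beta r-(p-r-1)]\sum_is_i^{-\beta-2}\le0.$$

This proves the claim for $U$.

Fix $z$, and let $x=\mathcal P(z)$ and $g=\operatorname{grad}f(x)$. The smooth function

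$$\tilde V=f(x)+\langle g,\mathcal P(\cdot)-x\rangle+\tfrac L2\|\mathcal P(\cdot)-x\|^2-\Lambda\Psi$$

majorizes $V$ and equals it at $z$. By Lemma A.2, its second term has zero Laplacian at $z$. By Lemma A.1, the Laplacian of its third term at $z$ is

$$L\Big[(p-r)\sum_is_i^{-2}+\sum_{i<j}\frac4{(s_i+s_j)^2}\Big]\le L(p-1)\sum_is_i^{-2}.$$

As $\Lambda\ge\kappa L$, we get $\Delta\tilde V(z)<0$. The averages of $V$ over small spheres about $z$ are therefore at most $V(z)$.

This argument used only the quadratic upper bound on $f$ and $\Lambda\ge\kappa L$. On $\mathcal M$, the function $\frac12\|\cdot-\bar x\|^2=r-\langle\bar x,\cdot\rangle$ has such a bound with $L=1$. Indeed, its remainder between $x$ and $x+e$ is $\frac12\langle x^\top\bar x,e^\top e\rangle\le\frac12\|e\|^2$. This proves the last claim. ∎

### C.1 Proof of Theorem 4.1

Put $N=nm$ and $a=(2rK)^{-\kappa}$. Let $y^{k+1}$ be the update from $z^k$ using $G_0$ with the same samples, and let $y^0=z^0$. By Lemma 3.1,

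$$\|y^k-z^k\|\le\delta:=\frac a{2K},\qquad s_1(y^k)\le2+\eta D\chi K\qquad(k\le K).$$

**Step 1: one round.** Suppose $z^k$ has full rank. Let $g_1,\dots,g_N$ be the stochastic Riemannian gradients of the samples in round $k$. Condition on them, and apply Lemma 3.2 to each direction in turn. Translations and dilations preserve superharmonicity, so for every superharmonic $W$,

$$\mathbb E_kW(y^{k+1})\le\mathbb E_kW(z^k-\zeta),\qquad\zeta=\frac\eta N\sum_j\theta_jg_j, \tag{7}$$

where the $\theta_j$ are independent copies of $\theta$. The vector $\zeta$ is tangent, has mean $\eta g^k$, and has second moment at most $2\eta^2\chi^2$. Since $\Lambda\ge L+9\sqrt2\chi$, Lemmas 4.1–4.3 give

$$\mathbb E_kU(y^{k+1})\le U(z^k),\qquad\mathbb E_kV(y^{k+1})\le V(z^k)-A_k,\qquad A_k=\frac{\eta\|g^k\|^2}{2(s_1(z^k)+\sqrt2\eta\chi)}. \tag{8}$$

**Step 2: avoiding the singular set.** Let $T$ be the first $k$ with $s_r(y^k)<a$, capped at $K$. For $k<T$,

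$$s_i(z^k)\ge\Big(1-\frac1{2K}\Big)s_i(y^k).$$

By (8), $(1-\frac1{2K})^kU(y^k)$ stopped at $T$ is a supermartingale. Hence $\mathbb EU(y^T)\le2r$. On $\{T<K\}$ we have $U(y^T)>2rK$, so $\Pr(T<K)\le1/K$.

**Step 3: weighted descent.** For $k<T$, the segment from $y^k$ to $z^k$ has $s_r\ge a/2$. By Lemma A.1, $f\circ\mathcal P$ changes along it by at most $\chi/K$. Also $\Psi(z^k)\ge\Psi(y^k)-r/K$. Thus $V(z^k)\le V(y^k)+2\Lambda r/K$.

Assumption 2.1 at a minimizer gives $\max f-\min f\le2Lr$. For $k<T$ we therefore have

$$V(y^k)-V(y^T)\le2Lr+\Lambda r\log\frac{2+\eta D\chi K}{a}.$$

Summing (8) gives $\mathbb E_k\sum_{k\le j<T}A_j\le\Gamma$. Consequently $A=\sum_{k<T}A_k$ satisfies

$$\mathbb EA^2\le2\,\mathbb E\sum_{k<T}A_k\,\mathbb E_k\sum_{k\le j<T}A_j\le2\Gamma^2. \tag{9}$$

**Step 4: the largest singular value.** We have $s_1\le\|\cdot\|_q\le3s_1$. A standard Gaussian $p\times r$ matrix satisfies $\mathbb Es_1^4\le Cp^2$, and its norm is independent of its direction. Hence $\mathbb E\|u\|_q^4\le Cp^2/D^2$. Together with $\mathbb E\langle g,u\rangle^4\le3\|g\|^4/D^2$, this gives

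$$\mathbb E\|D\langle g,u\rangle u\|_q^2\le Cp\|g\|^2.$$

Apply (5) first to the mean step $-\eta g^k$, and then to each of the $N$ centered summands. The first linear term vanishes by Lemma A.2, and the others have mean zero. Thus

$$\mathbb E_k\|y^{k+1}\|_q^2\le\|z^k\|_q^2+Cq\eta^2\Big[\|g^k\|^2+\frac pN(\|g^k\|^2+\sigma^2)\Big].$$

Moreover $\|z^{k+1}\|_q^2\le(1+\frac1K)\|y^{k+1}\|_q^2+(1+K)\delta^2$. Iterating bounds $\mathbb E\|z^K\|_q^2$.

By Jensen's inequality and Lemma 4.1, $\|z^k\|_q+k\delta$ is a nonnegative submartingale. With $Q=\sum_{k<K}\mathbb E\|g^k\|^2$, Doob's inequality gives

$$\mathbb E\max_{k\le K}s_1(z^k)^2\le C+Cq\eta^2\Big[\Big(1+\frac pN\Big)Q+\frac{pK\sigma^2}N\Big]. \tag{10}$$

**Step 5: conclusion.** By Step 2, the rounds $k\ge T$ contribute at most $\chi^2$ to $Q$. The others contribute at most $\frac2\eta\mathbb E[A(\max_ks_1(z^k)+\sqrt2\eta\chi)]$. By (9), (10) and the Cauchy–Schwarz inequality,

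$$Q\le\chi^2+C\Gamma\Big[\frac1\eta+\chi+\sqrt{q(1+p/N)Q}+\sigma\sqrt{qpK/N}\Big].$$

Absorb the term containing $\sqrt Q$ by Young's inequality, and use $\chi\le\Gamma$. This proves (3).

If $\mu=0$, then $y^k=z^k$, and (8) shows that all iterates have full rank almost surely. Apply (7) to the third function of Lemma 4.3 with $\bar x=x^k$. By Lemma 4.1,

$$\tfrac12\mathbb E_k\|x^{k+1}-x^k\|^2\le\kappa\,\mathbb E_k[\Psi(z^{k+1})-\Psi(z^k)].$$

Since $z^k\perp g^k$ and $\mathbb E\|G_0\|^2\le D\chi^2$, we have $\mathbb E\|z^K\|^2\le r+\eta^2D\chi^2K$. Concavity gives $\mathbb E\Psi(z^K)\le\frac r2\log(1+\eta^2p\chi^2K)$. Summing proves (4). ∎

## D Missing Proofs in Section 5

Constants in this appendix may depend on the problem and on $\eta,n,m$.

### D.1 Proof of Theorem 5.1: upper bounds

The case $D=1$ is trivial, so let $D\ge2$. Put

$$h^k=z^{k+1}-z^k,\qquad v_k=\frac1n\sum_i\mathbb E_k\|\operatorname{grad}F_i(x^k,\xi)\|^2\ge\|g^k\|^2.$$

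The second-moment operator of $D\langle g,u\rangle u$ is $\frac D{D+2}(\|g\|^2I+2g\otimes g)$. Together with Lemma 3.1, this gives

$$\|h^k\|\le C,\qquad\mathbb E_kh^k=-\eta g^k+\mathcal O(\mu),\qquad\mathbb E_k[h^k\otimes h^k]=c_0v_kI+\Sigma_k+\mathcal O(\mu). \tag{11}$$

Here $c_0=\eta^2D/((D+2)nm)$, and $0\preceq\Sigma_k\preceq Cv_kI$ is supported on the tangent space. By Lemma A.2, the term $-\eta g^k$ drops out of the Taylor expansion of any smooth function of the singular values.

Apply this to $\phi(z)=\exp\sqrt{1+\|z\|^2/K}$, whose Hessian is $\mathcal O(\phi/K)$. We obtain $\mathbb E\phi(z^k)\le C$ for $k\le K$, and hence

$$\Pr(\|z^k\|>\sqrt K\log K)\le C/K. \tag{12}$$

**Reduction to an occupation bound.** Set

$$a=K^{1/4},\qquad J=\mathbb E\sum_{k<K}\frac{v_k}{(s_r(z^k)+a)^2},\qquad\Psi_a(z)=\tfrac12\sum_i\log(s_i^2+a^2).$$

The identity $\Psi(xs+h)=\Psi(xs)+\Psi(x+hs^{-1})$ shows that $\mathrm D^j\Psi=\mathcal O(s_r^{-j})$ for $1\le j\le3$. Applying it to the stacked matrix $[z;aI]$ gives $\mathrm D^j\Psi_a=\mathcal O((s_r+a)^{-j})$.

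Fix a smooth function $\vartheta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Let $\omega=\vartheta(\Psi_a-\Psi)$. Then $\omega=0$ for $s_r\le a/8$, $\omega=1$ for $s_r\ge\sqrt r\,a$, and $\mathrm D^j\omega=\mathcal O((s_r+a)^{-j})$.

By Lemma A.1 and Assumption 2.1, the function $\psi=\omega\cdot(f\circ\mathcal P)$ has first-order Taylor remainder $\mathcal O(\|h\|^2/(s_r+a)^2)$ for bounded $h$. At $z=z^k$, Lemmas A.1 and A.2 give

$$\langle\nabla\psi,g^k\rangle=\omega\langle g^k,\mathcal S^{-1}g^k\rangle\ge\omega\|g^k\|^2/\|z^k\|.$$

Since $\psi$ is bounded, summation using (11) yields $\mathbb E\sum_k\omega(z^k)\|g^k\|^2/\|z^k\|\le C(1+J)$. Also $\mathbb E\sum_k(1-\omega(z^k))\|g^k\|^2\le Ca^2J$. With (12), we conclude that

$$\mathcal E_K\le CK^{-1/2}(1+J)\log K. \tag{13}$$

**The case $p=r+1$.** Put $t_i=(s_i^2+a^2)^{-1}$. Formula (6) gives $\Delta\Psi_a=2a^2\sum_{i\le j}t_it_j$, while $\|\nabla\Psi_a\|^2=\sum_is_i^2t_i^2$. Their sum is at least $\sum_it_i$. By Lemma 4.1, the Hessian of $\Psi_a$ is nonnegative in tangent directions.

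Along the run, $0\le\Psi_a\le C\log K$. For $\phi=(1+\Psi_a)^2$, Taylor's formula and (11) therefore give

$$\mathbb E_k\phi(z^{k+1})-\phi(z^k)\ge\Big(c-\frac{C\log K}a\Big)\frac{v_k}{(s_r(z^k)+a)^2}-C\mu\log K.$$

Summing gives $J\le C\log^2K$. Now (13) proves part 1.

**The case $p=r$.** For $b\ge a$, let $\phi(z)=\sum_i(s_i^2+b^2)^{1/2}$. This is the nuclear norm of $[z;bI]$. It is convex and $\sqrt r$-Lipschitz. Its gradient is a block of the polar factor of $[z;bI]$, so $\mathrm D^3\phi=\mathcal O(b^{-2})$ by Lemma A.1.

Where $s_r\le b$, its second derivative along the last singular direction is at least $c/b$. Also $\mathbb E\|z^K\|\le C\sqrt K$ by the exponential bound above. Hence (11) gives

$$\frac cb\,\mathbb E\sum_{k<K}v_k\mathbf 1\{s_r(z^k)\le b\}\le C\big(\sqrt K+K/b^2\big)\le C\sqrt K.$$

Summing over $b=2^ja$ with weights $b^{-1}$ gives $J\le C\sqrt K/a=CK^{1/4}$. Now (13) proves part 2. ∎

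### D.2 Proof of Theorem 5.1: lower bound

**The problem.** Take a Morse function on each component of $O(r)$. For $r\ge3$, hyperplane reflections form a null set in their component. After translating one of the two functions by a generic rotation, no two critical points differ by a reflection. Call the resulting function $f$.

Give every client the loss $F(x,\xi)=f(x)+\langle\xi,x\rangle$, with $\xi$ uniform on the unit sphere. Assumption 2.1 holds. For large $K$, the conditional covariance of $h^k$ is at least $cI$.

Let $R=\varepsilon_0\sqrt K$, where $\varepsilon_0\in(0,1)$ is chosen last, and put $w^k=z^k/R$. Define

$$d(w)^2=\sum_{i<r}(s_i(w)-1)^2+s_r(w)^2,\qquad t(w)=\operatorname{sign}(\det w)\,s_r(w).$$

On $\{d<1/2\}$, the last singular value is separated from the others. There $d^2$, $t$, and the projections $\mathcal P_\pm$ onto the two components are smooth. The points $\mathcal P_\pm(w)$ differ by a reflection, and $\mathcal P=\mathcal P_{\operatorname{sign}t}$ when $t\ne0$. The gradient of $t$ is a unit vector normal at both points. By compactness,

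$$\max_\pm\|\operatorname{grad}f(\mathcal P_\pm(w))\|\ge c_1>0\quad\text{on }\{d\le1/4\}. \tag{14}$$

**Step 1: a visit near the wall causes a large gradient later.** Suppose $d(w^k)\le1/4$, and choose a sign attaining the maximum in (14). Let $\ell=\lfloor\delta R\rfloor$. For a small constant $\delta$, the next $\ell$ steps stay in $\{d\le1/3\}$, and the gradient on the chosen branch stays at least $c_1/2$.

The function $t$ is homogeneous of degree one, so its Hessian at these $z^j$ is $\mathcal O(1/R)$. By (11),

$$t(z^{k+\ell})-t(z^k)=Y+\mathcal O(1),$$

where $Y$ is a sum of $\ell$ bounded martingale differences with conditional variances at least $c$. Thus $\mathbb E_kY^2\ge c\ell$ and $\mathbb E_kY^4\le C\ell^2$. Hölder's inequality gives $\mathbb E_kY_+=\mathbb E_kY_-\ge c\sqrt\ell$. By the Paley–Zygmund inequality, each event $\{\pm Y\ge c_2\sqrt\ell\}$ has conditional probability at least $c_2$, for some $c_2>0$.

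Put $b=c_2\sqrt\ell/2$ and $B_k=\{d(w^k)\le1/4,\ s_r(z^k)\le b\}$. For large $K$, on $B_k$ the chosen branch is active at time $k+\ell$ with probability at least $c_2$. Hence

$$\mathbb E\|g^{k+\ell}\|^2\ge c\Pr(B_k). \tag{15}$$

**Step 2: there are many such visits.** Fix a smooth even $\lambda\ge0$ with $\lambda(t)=|t|$ for $|t|\ge1/2$. With $\vartheta$ as in Appendix D.1, define

$$\Phi(w)=d(w)^2+\varepsilon\,\vartheta\big(100\,d(w)^2\big)\,\frac bR\,\lambda\Big(\frac{Rs_r(w)}b\Big).$$

Let $T$ be the first time that $d(w^k)>r$, capped at $\lfloor K/2\rfloor$. Suppose $k<T$ and $B_k$ fails. We claim that, within one step of $w^k$, the function $\Phi$ has a smooth majorant that touches it at $w^k$. The majorant has uniformly bounded derivatives up to order three, and its gradient at $w^k$ is normal with norm at least $\varepsilon$. There are two cases.

- If $d(w^k)>1/4$, then $\Phi=d^2$ nearby. Take $\|w-\bar w\|^2$, where $\bar w$ has singular values $(1,\dots,1,0)$ and shares singular vectors with $w^k$ and $x^k$. It is a majorant by Mirsky's inequality. Its gradient has norm $2d>1/2$.
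- If $d(w^k)\le1/4$ and $s_r(z^k)>b$, then within one step $\Phi$ equals one of the fixed smooth functions $d^2\pm\varepsilon\vartheta(100d^2)t$. For $d\le1/10$, its derivative in $s_r$ is at least $\varepsilon$. For $d\ge1/10$, its gradient has norm at least $1/5-C\varepsilon$.

A small fixed $\varepsilon$ proves the claim.

Let $\phi=\exp(-H\Phi)$. Expanding the majorant and using (11), outside $B_k$ we get

$$\mathbb E_k\phi(w^{k+1})-\phi(w^k)\ge\phi(w^k)\,\frac{cH^2\varepsilon^2-CH}{R^2}-\frac{C_H}{R^3}.$$

Fix $H$ large. Since $\phi$ is bounded below on $\{d\le r\}$, the right side is nonnegative for large $K$.

On $B_k$, the function $\Phi$ is smooth, with bounded normal gradient and Hessian $\mathcal O(R/b)$. There the expected increment of $\phi$ is at least $-C/(bR)$. Therefore

$$\frac C{bR}\sum_{k<K/2}\Pr(B_k)\ge\phi(w^0)-\mathbb E\phi(w^T).$$

For large $K$ we have $\phi(w^0)\ge\exp(-Hr)$. Always $\phi\le1$, and $\phi\le\exp(-Hr^2)$ when $d>r$. Finally, (11) gives $c\,\mathbb ET\le\mathbb E\|z^T\|^2\le CR^2$, so $\Pr(d(w^T)\le r)\le C\varepsilon_0^2$.

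Choosing $\varepsilon_0$ small gives $\sum_{k<K/2}\Pr(B_k)\ge cbR\ge cK^{3/4}$. Since $\ell<K/2$ for large $K$, (15) proves part 3. ∎

### D.3 Proof of Proposition 5.2

Take a Morse function on $\mathcal M$. Compose it with a diffeomorphism so that its finitely many critical points lie in the interior of the convex hull. Call the result $f$, and put $F=f+\langle\xi,\cdot\rangle$ as above.

Let $\varphi(z)$ be the minimum of $\|\operatorname{grad}f\|^2$ over the nearest points to $z$. This function is lower semicontinuous. Its zeros lie in finitely many proper affine subspaces, namely the normal spaces through the critical points.

It suffices to bound

$$\|\operatorname{grad}f(x)\|^2+\mathbb E\varphi(z-\eta G_\mu(x))$$

away from zero, uniformly over $z$, nearest points $x$, and small $\mu$. Otherwise it tends to zero along a sequence $(z_j,x_j,\mu_j)$ with $\mu_j\to0$. Passing to a subsequence, $x_j$ tends to a critical point $x$.

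The $z_j$ are bounded. Otherwise a limit of $z_j/\|z_j\|$ would define a linear function maximized over $\mathcal M$ at $x$, although $x$ is interior to the convex hull. So we may assume $z_j\to z$.

Since $\mathcal P$ is smooth near $\mathcal M$, we have $G_{\mu_j}(x_j)\to G_0(x)$ pointwise. Fatou's lemma gives $\varphi(z-\eta G_0(x))=0$ almost surely. But $\operatorname{grad}F(x,\xi)\ne0$ almost surely, and for $g\ne0$ the vector $\langle g,u\rangle u$ lies in any given affine hyperplane with probability zero. This is a contradiction. ∎

### D.4 Proof of Proposition 5.3

Choose $c_1,\dots,c_n$ that sum to zero and span a plane, and a unit vector $e$. Let $F_i(x,\xi)=\langle c_i+\varepsilon e+\varepsilon\xi,x\rangle$, with $\xi$ uniform on the unit sphere. Then $f=\varepsilon\langle e,\cdot\rangle$. The function $v(x)=\frac1n\sum_i\|\Pi c_i\|^2$ is bounded away from zero.

Consider a round from $z$ to $z^+$, with $x=\mathcal P(z)$, local states $z_i^t$ and estimators $G_i^t$. Since $z_i^t$ is normal at its own projection, as $\|z\|\to\infty$ we have, uniformly in $x$,

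$$\mathbb E\langle z,G_i^t\rangle=\mathbb E\langle z-z_i^t,\operatorname{grad}f_i(\mathcal P(z_i^t))\rangle=\eta t\,\|\operatorname{grad}f_i(x)\|^2+o(1).$$

In the same limit, $\mathbb E\|z^+-z\|^2=\eta^2[\tau(p-1)v(x)/n+\mathcal O(\varepsilon)]+o(1)$. Hence

$$\mathbb E\|z^+\|^2-\|z\|^2=\eta^2\tau\Big[\Big(\frac{p-1}n-(\tau-1)\Big)v(x)+\mathcal O(\varepsilon)\Big]+o(1).$$

Fix $\varepsilon$ small, independently of $\eta$. This drift is then at most $-c$ outside some ball $B$, and it is bounded inside $B$. Summing gives $\sum_{k<K}\Pr(z^k\in B)\ge cK-C$.

From $z\in B$, the next state is bounded. The last local step gives it conditional covariance at least $cI$. Therefore

$$\mathbb E\|\operatorname{grad}f(\mathcal P(z^+))\|^2\ge c\,\mathbb E\|z^+-\langle z^+,e\rangle e\|^2\ge c'>0.$$

Combining the last two bounds proves the claim. ∎
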